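# Maxing by Halving: A Short Proof under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar proved that, under strong stochastic transitivity alone, $\mathcal O(\frac{n}{\epsilon^2}\log\frac1\delta)$ noisy comparisons find an $\epsilon$-maximum of $n$ elements with probability at least $1-\delta$. We give a short proof of this theorem. Our algorithm repeats one step: let a few random elements challenge an anchor, then discard the half of the remaining elements that scores worst against the anchor. The analysis is the same for all $n$, $\epsilon$ and $\delta$, and quotes only the inequalities of Hoeffding and Markov. The bound on the number of comparisons holds in every run.

## 1 Introduction

### 1.1 Motivation

A natural way to select a near-best element from noisy data is to halve the set of candidates repeatedly. For multi-armed bandits this is *median elimination* [2]. Each round may lose the best remaining candidate, but it keeps one that is almost as good, and the losses add up to at most $\epsilon$.

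With pairwise comparisons, small losses can compound into a large one. The best element may be nearly tied with the second, and the second with the third, while the best always defeats the third. The optimal algorithm of [1] for this setting is organized differently, and its analysis is considerably longer than that of median elimination. We show that halving does work if the candidates are scored against an opponent that only improves.

### 1.2 Terminology and previous results

We use the model of [1]. When distinct elements $i,j\in[n]$ are compared, $i$ wins with an unknown probability $p_{i,j}=1-p_{j,i}$, independently of all other comparisons. Put $\tilde p_{i,j}=p_{i,j}-\frac12$ and $\tilde p_{i,i}=0$. The model satisfies *strong stochastic transitivity (SST)* if
$$\tilde p_{i,j}\ge0\ \text{ and }\ \tilde p_{j,l}\ge 0\quad\Longrightarrow\quad \tilde p_{i,l}\ge\max(\tilde p_{i,j},\tilde p_{j,l}).$$
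An element $r$ is an *$\epsilon$-maximum* if $\tilde p_{j,r}\le\epsilon$ for all $j$. *PAC maxing* asks for an $\epsilon$-maximum with probability at least $1-\delta$, using adaptively chosen comparisons. Throughout, $0<\epsilon<\frac12$, $0<\delta\le\frac12$, and logarithms are natural.

Feige et al. [3] studied maxing with a known, uniform noise level. Several later results assume both SST and the *stochastic triangle inequality*, which adds $\tilde p_{i,l}\le\tilde p_{i,j}+\tilde p_{j,l}$ to the conclusion above. In that setting, [4] came within a logarithmic factor of the optimum. A knockout tournament [5] attains the optimal order $\frac n{\epsilon^2}\log\frac1\delta$, and [6] extended this to selecting several elements. Median elimination was adapted to the Plackett–Luce model in [7]. Under all these assumptions, losses from different rounds can be added.

The main theorem of [1], their Theorem 6, removes the triangle inequality. It states that under SST, with probability at least $1-\delta$, their algorithm makes $\mathcal O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons and returns an $\epsilon$-maximum. The algorithm picks an anchor by sequential elimination on a random sample, and uses it to prune the input to $\mathcal O(\sqrt{n\log n})$ elements. It then tests the anchor against the survivors and, if the test fails, runs sequential elimination on them.

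Later work obtained linear bounds under additional demands. The algorithm of [8] handles the weaker medium stochastic transitivity. The algorithm of [9] is sequential and need not know $n$, and its analysis has to control the cost of tests of random length. The authors of [10] study selection under SST with few rounds of adaptivity. Recently, [11] gave linear bounds for exact identification without transitivity, but these depend on a positive gap and do not imply the PAC theorem.

## 2 Results and Outline

We prove the theorem of [1] with an explicit bound that holds in every run. Theorem 3 shows that under SST,
$$\frac{72\,n}{\epsilon^2}\log\frac{30}{\delta}$$
comparisons suffice to find an $\epsilon$-maximum with probability at least $1-\delta$.

The closest earlier works are [1] and [2], and we borrow ideas from both. From [1] we take the running element that yields only to a clear winner, the use of a random sample to obtain an anchor, and the observation that the best element is needed only if the anchor is not an $\epsilon$-maximum. From [2] we take halving at the empirical median, geometrically decreasing failure probabilities, and the use of Markov's inequality to count misleading scores. We use no result from either paper.

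The new step is to carry *one anchor through all the halving rounds* and let it improve in each. The best element can be discarded only once, and we show that when this happens the anchor is already an $\epsilon$-maximum. We can therefore use the same $\epsilon$ in every round, halve until no candidate is left, and output the anchor. This removes most of the original argument:

| | Proof in [1] | Proof here |
|---|---|---|
| Algorithm | pick anchor, prune, test anchor, eliminate | one repeated step |
| Ranges of $\delta$ treated separately | three | one |
| Number of survivors | relative-entropy Chernoff bounds (their Lemmas 14, 15) | halved by definition |
| Choice of output | case analysis (their Lemmas 16–18) | always the anchor |
| Comparison bound | with probability $\ge1-\delta$ | always |

Section 3 presents the algorithm and its guarantees. Appendix A contains the complete proofs.

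## 3 Maxing

### 3.1 Monotonicity

Under SST, the relation $\tilde p_{i,j}\ge0$ is total and transitive. For the analysis only, we may therefore number the elements from best to worst, so that $\tilde p_{i,j}\ge0$ whenever $i\le j$. The algorithm does not see this numbering. From here on, SST enters only through the following standard fact, proved in A.1.

**Lemma 1.** *$\tilde p_{i,j}$ is non-increasing in $i$ and non-decreasing in $j$. In particular, $r$ is an $\epsilon$-maximum if and only if $\tilde p_{1,r}\le\epsilon$.*

### 3.2 Reduction

A *match* of $e$ against $r$ consists of $m$ fresh comparisons between them. Its *score* is the fraction won by $e$, minus $\frac12$. If $e=r$, no comparisons are made and the score is $0$.

HALVE receives a set $S$ of candidates and an anchor $r$, which need not belong to $S$. First, a few random candidates challenge the anchor. Then all candidates are scored against the resulting anchor, and the upper half is kept.

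---

**Algorithm 1** HALVE$(S,r,\epsilon,k)$

All matches have length $m=\lceil\frac{8}{\epsilon^2}\log(2k^2)\rceil$.

1. Choose a uniformly random subset $Q\subseteq S$ of size $\min(k,|S|)$.
2. **Challenge.** For each $c\in Q$ in turn, play $c$ against $r$, and set $r\leftarrow c$ if the score exceeds $\epsilon/4$.
3. **Score.** For each $e\in S$, play $e$ against $r$, and call the score $x_e$.
4. Let $S'$ consist of the $\lfloor|S|/2\rfloor$ elements with the largest $x_e$, breaking ties arbitrarily.
5. **Return** $(S',r)$.

---

Call a pair $(S,r)$ *safe* if $1\in S$ or $\tilde p_{1,r}\le\epsilon$.

The reason HALVE preserves safety is as follows. After the challenges, the best challenger has little advantage over the anchor. Most candidates are no better than that challenger, so most scores are small. If element $1$ falls in the lower half, its score is small too, and so the anchor is an $\epsilon$-maximum. The proof is in A.2.

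**Lemma 2.** *Let $k\ge3$ be an integer and let $(S,r)$ be safe, with $S\neq\varnothing$. Then HALVE$(S,r,\epsilon,k)$ returns a safe pair with probability at least $1-4/k$.*

### 3.3 Full Algorithm

Every pair $([n],r)$ is safe, while $(\varnothing,r)$ is safe only if $r$ is an $\epsilon$-maximum. So it is enough to apply HALVE until the set is empty.

---

**Algorithm 2** HALVING-MAX$([n],\epsilon,\delta)$

1. Set $S\leftarrow[n]$ and $k\leftarrow\lceil4/\delta\rceil$, and let $r$ be any element.
2. **While** $S\ne\varnothing$: set $k\leftarrow2k$, then $(S,r)\leftarrow$ HALVE$(S,r,\epsilon,k)$.
3. **Return** $r$.

---

Summing the failure probabilities and the costs over the rounds gives the main theorem. The proof is in A.3.

**Theorem 3.** *For every SST model, HALVING-MAX$([n],\epsilon,\delta)$ returns an $\epsilon$-maximum with probability at least $1-\delta$. It always makes at most $\frac{72n}{\epsilon^2}\log\frac{30}{\delta}=\mathcal O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons.*

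## 4 Conclusion

Optimal PAC maxing under SST can be achieved by median elimination against an improving anchor. The triangle inequality is not needed because the algorithm pays its approximation error only once, in the round that discards the best element. The resulting proof consists of a monotonicity observation, a lemma about one round, and a sum over rounds.

## A Maxing

### A.1 Proof of Lemma 1

Let $i<i'$. We check that $\tilde p_{i,j}\ge\tilde p_{i',j}$.

- If $j>i'$, this is SST applied to $i,i',j$.
- If $j<i$, SST applied to $j,i,i'$ gives $\tilde p_{j,i'}\ge\tilde p_{j,i}$, which is the same inequality.
- If $i\le j\le i'$, then $\tilde p_{i,j}\ge0\ge\tilde p_{i',j}$.

Monotonicity in $j$ follows from $\tilde p_{i,j}=-\tilde p_{j,i}$. $\square$

### A.2 Proof of Lemma 2

Call a match of $e$ against $a$ *accurate* if its score is within $\epsilon/4$ of $\tilde p_{e,a}$. Hoeffding's inequality [12] says that the average of $m$ independent $\{0,1\}$-valued variables differs from its mean by more than $u$ with probability at most $2\exp(-2mu^2)$. So, conditioned on everything before it, each match is inaccurate with probability at most $2\exp(-m\epsilon^2/8)\le1/k^2$.

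Let $q=\min Q$ be the best challenger. Call $e\in S$ *exceptional* if $e<q$ or if its match in step 3 is inaccurate. Consider two events:

- **(A)** All matches in step 2 are accurate, and if $1\in S$, so is the match of element $1$ in step 3.
- **(B)** At most $|S|/2$ elements are exceptional.

**Both events hold with probability at least $1-4/k$.** Event (A) involves at most $k+1$ matches, so it fails with probability at most $\frac1k+\frac1{k^2}$.

If $Q=S$, no element of $S$ is smaller than $q$. Otherwise $|Q|=k$, and by symmetry a uniformly random $e\in S\setminus Q$ is the smallest member of $Q\cup\{e\}$ with probability $\frac1{k+1}$. In either case, the expected number of exceptional elements is at most $|S|(\frac1k+\frac1{k^2})$. By Markov's inequality, (B) fails with probability at most $2(\frac1k+\frac1{k^2})$.

The total failure probability is at most $\frac3k+\frac3{k^2}\le\frac4k$, since $k\ge3$.

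**If both events hold, the output $(S',r')$ is safe.** By (A), a challenger $c$ replaces an anchor $a$ only if $\tilde p_{c,a}>0$, which forces $c<a$. By Lemma 1, for each fixed $i$ the quantity $\tilde p_{i,\text{anchor}}$ therefore never increases.

Immediately after the challenge by $q$, we have $\tilde p_{q,\text{anchor}}\le\epsilon/2$: either $q$ is now the anchor, or its accurate score was at most $\epsilon/4$. Hence
$$\tilde p_{q,r'}\le\epsilon/2. \tag{1}$$

If $1\notin S$, safety of the input gives $\tilde p_{1,r'}\le\tilde p_{1,r}\le\epsilon$. If $1\in S'$, the output is safe by definition.

In the remaining case $1\in S\setminus S'$, the set $S'\cup\{1\}$ has more than $|S|/2$ elements, each with score at least $x_1$. By (B), one of them, say $e$, is not exceptional. Then
$$\tilde p_{1,r'}\;\le\;x_1+\frac\epsilon4\;\le\;x_e+\frac\epsilon4\;\le\;\tilde p_{e,r'}+\frac\epsilon2\;\le\;\tilde p_{q,r'}+\frac\epsilon2\;\le\;\epsilon.$$
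The five inequalities use, in order, (A), the choice of $e$, the accuracy of $x_e$, Lemma 1 with $e\ge q$, and (1). $\square$

### A.3 Proof of Theorem 3

Let $K=\lceil4/\delta\rceil\le5/\delta$. Round $t=1,2,\dots$ has $k=2^tK$ and starts with $|S|\le n/2^{t-1}$. In particular, the algorithm terminates.

**Correctness.** The initial pair is safe. By Lemma 2, the probability that round $t$ is the first to return an unsafe pair is at most $4/(2^tK)\le\delta/2^t$. So the final pair $(\varnothing,r)$ is safe with probability at least $1-\delta$. In that case $r$ is an $\epsilon$-maximum by Lemma 1.

**Comparisons.** Round $t$ plays at most $2|S|\le4n/2^t$ matches, each of length at most $\frac9{\epsilon^2}\log(2\cdot4^tK^2)$. Since $\sum_{t\ge1}2^{-t}=1$ and $\sum_{t\ge1}t\,2^{-t}=2$, the total number of comparisons is at most
$$\frac{36n}{\epsilon^2}\sum_{t\ge1}\frac{\log(2\cdot4^tK^2)}{2^t}\;=\;\frac{36n}{\epsilon^2}\log(32K^2)\;\le\;\frac{72n}{\epsilon^2}\log\frac{30}\delta.$$
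Finally, $\log\frac{30}\delta\le6\log\frac1\delta$ for $\delta\le\frac12$. $\square$
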